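# The Cost of Conservative Inference for the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadeau and Bengio conjectured that the variance of repeated train/test cross-validation usually decreases with the size of the training set. Their conservative Z test, which estimates that variance on half samples, depends on the conjecture. We ask whether some learning algorithm makes it true for every distribution, under the 0–1 loss. No consistent classifier on $[0,1]$ does, even a randomized one. Monotonicity fails with one split and any test set of at least two examples. With any number of splits, it fails by an arbitrary factor once the test set is large.

We then determine the cost of a weaker property. Fix the number of splits and the test fraction, and require the true variance to be at most $\gamma$ times the half-sample variance, for all distributions and all large samples. Consider algorithms that output decision trees of fixed depth on $K$ binary features, with $K$ large. For $\gamma>1$, the number of examples needed to guarantee a small expected excess error $\varepsilon$ is of order $(\ln K)^{1+\ln r/\ln\gamma}/\varepsilon^2$, where $r$ is the ratio of the two training sizes. For $\gamma=1$ it is at least $e^{cK}/\varepsilon^2$. Without the requirement, $O(\ln K)/\varepsilon^2$ examples suffice. The upper bound comes from a subsampling scheme that applies to any classification algorithm.

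## 1 The Variance of Cross-Validation and the Size of the Training Set

A test about the generalization error of a learning algorithm needs a variance estimate that accounts for the randomness of the training set. Unbiased estimates are generally unavailable (Nadeau & Bengio, 2003; Bengio & Grandvalet, 2004), unless less than half of the data is used for training (Fuchs, Hornung, De Bin, & Boulesteix, 2013). The *conservative Z* test of (Nadeau & Bengio, 2003) aims to overestimate the variance instead. It repeats the cross-validation on disjoint halves of the data, with the same test size and a smaller training size. It is justified by Conjecture 1 of that paper, which says that in most situations the variance decreases as the training set grows.

A user chooses the algorithm but not the distribution. We therefore ask which algorithms satisfy the conjecture on **every** distribution, and how much accuracy they must give up.

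The corresponding question for the *mean* error has a favorable answer. Particular algorithms can get worse with more data (Loog, Viering, & Mey, 2019), but there is a universally consistent rule whose mean error is monotone (Pestov, 2022). In fact any classification algorithm can be made monotone with little loss of accuracy (Bousquet et al., 2022). These results settled a problem from (Devroye, Györfi, & Lugosi, 1996). We show that the variance behaves differently. Other limits on the evaluation of algorithms concern the power of black-box tests (Luo & Barber, 2024) and the mean squared error of $k$-fold cross-validation (Nachum, Urbanke, & Weinberger, 2026). We know of no earlier result on whether Conjecture 1 is compatible with learning.

We use the following notation.

- Examples $Z_i=(X_i,Y_i)$ are independent with law $P$, and $Y_i\in\{-1,1\}$. The loss is the misclassification indicator.
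- An algorithm is a jointly measurable map from a training set, a seed and an input to a label. Each fit uses a fresh seed, uniform on $[0,1]$.
- $R_m$ is the error probability of the classifier fitted to $m$ examples. The generalization error is $\mu_m=E[R_m]$. An algorithm is *consistent* if $\mu_m$ tends to the Bayes error for every finitely supported $P$.
- From $m+\nu$ examples, draw $J$ independent random splits into $m$ training and $\nu$ test examples. Let $\hat\mu_J$ be the mean of the $J$ test errors, and let $V(m,\nu)=Var[\hat\mu_J]$. The case $J=\infty$ means averaging over all splits and seeds.

Conjecture 1 concerns the monotonicity of $V(m,\nu)$ in $m$. The conservative Z uses just one instance of it. Fix a test fraction $\tau\in(0,\frac12)$ and, for a data set of size $n$, put
$$n_2=\lfloor\tau n\rfloor,\qquad n_1=n-n_2,\qquad n_1'=\lfloor n/2\rfloor-n_2,\qquad r=\lim_{n\to\infty}\frac{n_1}{n_1'}=\frac{1-\tau}{1/2-\tau}>2 .$$
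The variance to be estimated is $V(n_1,n_2)$, while the estimate $\hat\sigma^2$ used by the test has mean $V(n_1',n_2)$. Their quotient is the *political ratio* of the test. We call an algorithm **$\gamma$-conservative** if, for some $n_0$,
$$V(n_1,n_2)\le\gamma\,V(n_1',n_2)\qquad\text{for all }n\ge n_0\text{ and all }P. \tag{1}$$

Section 2 shows that no consistent algorithm satisfies the conjecture on all distributions. Section 3 finds the cost of (1) for decision trees of fixed depth. Section 4 gives a consequence for the size of the test, and Section 5 concludes. The standard facts we need are stated in Appendix A.0.

## 2 Analysis of $Var[\hat\mu_J]$ as the Training Set Grows

Let $\sigma_1$ be the variance of one test error, and let $\sigma_2$ be the variance of its conditional expectation given the data. The first lemma restates results of (Nadeau & Bengio, 2003).

**Lemma 1** *We have $0\le\sigma_2\le\sigma_1$ and*
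$$V(m,\nu)=\frac{\sigma_1}{J}+\Big(1-\frac1J\Big)\sigma_2,\qquad \sigma_1=Var[R_m]+\frac{E[R_m(1-R_m)]}{\nu}. \tag{2}$$
*Moreover, $V(m,\nu)$ is non-increasing in $\nu$, and*
$$\frac{Var[R_m]}{J}\le V(m,\nu)\le Var[R_m]+\frac1{4\nu}. \tag{3}$$

**Proof** The $J$ test errors are independent given the data, and the number of test mistakes is binomial given the fitted classifier. This gives (2), and (3) follows. Clearly $\sigma_1$ is non-increasing in $\nu$. The same is proved for $\sigma_2$ in Proposition 2 of that paper, which we apply to the loss averaged over the seed. ∎

The next lemma finds two inputs that the algorithm at first treats alike and must eventually separate. Its proof uses continuity in the distribution to catch the algorithm while its output is uncertain. That idea is familiar from lower bounds for reproducible algorithms (Impagliazzo, Lei, Pitassi, & Sorrell, 2022).

**Lemma 2** *Consider a consistent algorithm with inputs in $[0,1]$. Let $m_0\ge1$ and $\delta\in(0,1)$. There are distributions $P_t$, $|t|\le t_0$, under which any classifier $f$ has error $\frac12-tG(f)$ with $G(f)\in\{-1,0,1\}$, such that*

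1. *at training size $m_0$, $E[G^2]\le2\delta$ for all $t$;*
2. *at each sufficiently large training size $m$, $|E[G]|=\frac14$ for some $t\neq0$.*

**Proof** Under $P_0$, let $X=0$ and let $Y$ be a fair sign. Let $F$ be the classifier fitted to $m_0$ examples from $P_0$. The random variables $F(x)$, $x\in(0,1]$, form an uncountable family in a separable $L^2$ space. Hence $\mathrm{Prob}(F(x)\ne F(x'))\le\delta$ for two distinct points $x,x'\in(0,1]$.

Let $P_t$ give weight $1-2|t|$ to $P_0$ and weight $|t|$ to each of $(x,\operatorname{sgn}t)$ and $(x',-\operatorname{sgn}t)$. The error formula then holds with $G(f)=(f(x)-f(x'))/2$. Take $t_0=\delta/(2m_0)$. Samples of size $m_0$ from $P_t$ and $P_0$ are within $\delta$ in total variation, which proves item 1.

By consistency, $E[G]\to\pm1$ at $t=\pm t_0$. Since $E[G]$ is continuous in $t$, for large $m$ it takes both values $\pm\frac14$. At least one of them occurs at some $t\ne0$. ∎

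**Proposition 1** *Consider any consistent algorithm with inputs in $[0,1]$, and any sufficiently large $m_0$.*

1. *Let $1\le J\le\infty$ and $A>0$. For every sufficiently large $m$, there is a distribution for which $V(m,\nu)>A\,V(m_0,\nu)$ for all large $\nu$.*
2. *Let $J=1$. For every sufficiently large $m$, there is a distribution for which $V(m,\nu)>V(m_0,\nu)$ for all $\nu\ge2$.*
3. *For $J=1$ and any $\tau\in(0,\frac12)$, the algorithm is not $1$-conservative.*

**Proof** For the distribution in item 2 of Lemma 2, we have $E[G^2]\ge|E[G]|=\frac14$ at size $m$. Therefore
$$Var[R_m]\ge\tfrac3{16}t^2,\qquad Var[R_{m_0}]\le2\delta t^2. \tag{4}$$

1. If $J<\infty$, then $V(m,\nu)\to Var[R_m]/J$ as $\nu\to\infty$, by (2) and fact (a) of Appendix A.0. It suffices to take $\delta$ small in (4).

   If $J=\infty$, let $X=0$ and $\mathrm{Prob}(Y=1)=p$. Fact (a) gives $\nu V(m,\nu)\to p(1-p)\mu_m'(p)^2$. For large $m_0$, consistency makes $\mu_{m_0}(0)$ and $\mu_{m_0}(1)$ smaller than $\mu_{m_0}(\frac12)=\frac12$. So the polynomial $\mu_{m_0}$ has a critical point in $(0,1)$. Near that point, choose an interval inside $(0,\frac12)$ or $(\frac12,1)$ on which $A\,\mu_{m_0}'(p)^2<\frac14$. Since $\mu_m(p)\to\min(p,1-p)$, for large $m$ the mean value theorem gives a point of this interval where $|\mu_m'(p)|>\frac12$.

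2. For $J=1$, equation (2) reads
$$V(m,\nu)=\frac1{4\nu}+t^2\Big[\Big(1-\frac1\nu\Big)E[G^2]-(E[G])^2\Big].$$
   The bracket is at least $\frac1{16}$ at size $m$ and at most $2\delta$ at size $m_0$. Take $\delta=\frac1{100}$.

3. Suppose (1) holds with $\gamma=1$. Every large integer is a value of $n_1'$. So we can define $m_{i+1}=n_1$, for an $n$ with $n_1'=m_i$. Then $m_{i+1}\ge2m_i$ and $n_2\ge\tau m_i$. Under every $P_t$, (1) and (2) give
$$Var[R_{m_{i+1}}]\le Var[R_{m_i}]+\frac{t^2}{\tau m_i}.$$
   Hence $Var[R_{m_i}]\le t^2\big(2\delta+\frac2{\tau m_0}\big)$ for all $i$ and $t$. With $\delta=\frac1{100}$ and $m_0$ large, this contradicts (4) at $m=m_i$ for large $i$. ∎

## 3 The Cost of Overestimating $Var[\hat\mu_J]$

For $J\ge2$, Proposition 1 needs large test sets. It also leaves open whether (1) can hold with $\gamma>1$. We now fix any finite $J$ and any $\tau\in(0,\frac12)$. This includes the recommended values $J=15$ and $\tau=\frac1{10}$.

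Let the inputs lie in $\{-1,1\}^K$, and fix $s\ge1$. A *tree algorithm* is any algorithm whose output is a decision tree of depth at most $s$, each node of which tests one coordinate. The tree may be chosen in any way. The worst-case excess error is
$$\mathcal E(m)=\sup_P\big(\mu_m-R^*(P)\big),$$
where $R^*(P)$ is the least error of such a tree. For small $\varepsilon$, a value $m\,\mathcal E(m)^2\approx B$ means that about $B/\varepsilon^2$ examples are needed to guarantee expected excess error $\varepsilon$. Minimizing the training error gives $m\,\mathcal E(m)^2=O(\ln K)$, by fact (b). For $\gamma>1$ we write
$$a=\frac{\ln\gamma}{\ln r}.$$

### 3.1 First Bound: Conservative Algorithms Learn Slowly

**Proposition 2** *Fix $\tau$, $J$, $s$ and $\gamma\ge1$. There are $c>0$ and $K_0$ such that, for $K\ge K_0$, every $\gamma$-conservative tree algorithm satisfies*
$$\liminf_{m\to\infty}\ m\,\mathcal E(m)^2\ \ge\ \begin{cases}c\,(\ln K)^{1+1/a}&\text{if }\gamma>1,\\ e^{cK}&\text{if }\gamma=1.\end{cases}$$

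The idea is to hide one informative feature among the $K$. While the sample is too small to reveal it, almost every fitted tree has error $\frac12$, so the variance is small. Finding the feature with probability $\frac12$ produces a much larger variance. Inequality (1) limits how quickly an algorithm can get from the first state to the second.

**Lemma 3** *Consider a $\gamma$-conservative tree algorithm, with $\gamma\ge1$. Suppose $\lambda>0$ and the integer $T\ge0$ satisfy*
$$4^sJ\gamma^T\Big(e^{2\lambda}\sqrt{\frac{T+1}K}+\frac r{\tau\lambda}\Big)\le\frac15. \tag{5}$$
*Then $\liminf_m m\,\mathcal E(m)^2\ge\lambda r^T/16$.*

**Proof**

1. *The distributions.* Under $P_{k,\Delta}$, let $X$ be uniform and let $Y=X^{(k)}$ with probability $\frac12+\Delta$, independently of $X$. Here $X^{(k)}$ is the $k$-th coordinate. A tree $f$ has error $\frac12-\Delta w_k$, where $w_k=E_X[f(X)X^{(k)}]$. The best tree has error $\frac12-\Delta$.

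   Summing over the leaves shows that $w_k$ is a multiple of $2^{-s}$. Bessel's inequality gives $\sum_kw_k^2\le1$. Write $E_0$ for expectation when $\Delta=0$. The likelihood ratio of one example is $1+2\Delta YX^{(k)}$, which has second moment $1+4\Delta^2$. So for the tree fitted to $m$ examples, the Cauchy–Schwarz inequality and $w_k^4\le w_k^2$ give
$$E_{k,\Delta}[w_k^2]\le e^{2m\Delta^2}\sqrt{E_0[w_k^2]}. \tag{6}$$

2. *A chain of training sizes.* Let $m_0=m$ be large. Given $m_i$, choose an $n$ with $n_1=m_i$, and put $\nu_i=n_2$ and $m_{i+1}=n_1'$. Then $m_i=mr^{-i}+O(1)$ and $\nu_{i+1}\le\nu_i$. For $i\le T$ and $m$ large, we also have $\nu_i\ge\tau m_i/2$ and $m_i\le2r\,m_{i+1}$. By (1) and the monotonicity in Lemma 1,
$$V(m_i,\nu_i)\le\gamma V(m_{i+1},\nu_i)\le\gamma V(m_{i+1},\nu_{i+1}).$$
   Iterating and applying (3) at both ends, we get for every $P$ and every $i\le T$
$$Var[R_m]\le J\gamma^T\Big(Var[R_{m_i}]+\frac1{2\tau m_i}\Big). \tag{7}$$

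3. *The choice of feature.* Sum Bessel's inequality over the sizes $m_0,\dots,m_T$. It follows that some $k$ has $E_0[w_k^2]\le(T+1)/K$ at all of these sizes. Fix this $k$.

   Let $\lambda/m_0\le\Delta^2\le\lambda/m_T$, and let $i$ be the first index with $m_i\Delta^2\le\lambda$. Then $m_i\Delta^2\ge\lambda/(2r)$. Under $P_{k,\Delta}$, inequalities (6), (7) and (5) give
$$Var[R_m]\le J\gamma^T\Delta^2\Big(e^{2\lambda}\sqrt{\frac{T+1}K}+\frac r{\tau\lambda}\Big)\le\frac{4^{-s}\Delta^2}5. \tag{8}$$

4. *Continuity.* Let $q(\Delta)$ be the probability that $w_k\ge\frac12$ at size $m$. Any smaller value of $w_k$ is at most $\frac12-2^{-s}$, so $Var[R_m]\ge4^{-s}\Delta^2q(1-q)$. By (8), $q(\Delta)\ne\frac12$ on the whole interval considered in step 3.

   At the left end of that interval, Markov's inequality with (6) and (5) gives $q\le4E_{k,\Delta}[w_k^2]\le\frac15$. Since $q$ is continuous, $q<\frac12$ at the right end too. There the excess error is
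$$\Delta\big(1-E_{k,\Delta}[w_k]\big)\ge\frac\Delta4=\frac14\sqrt{\frac\lambda{m_T}}.$$
   The lemma follows because $m/m_T\to r^T$. ∎

**Proof of Proposition 2** Put $L=10\cdot4^sJr/\tau$.

If $\gamma>1$, take $\lambda=\frac18\ln K$ and $T=\lfloor\ln(\lambda/L)/\ln\gamma\rfloor$. The second term in (5) contributes at most $\frac1{10}$. The first contributes $O(\lambda\sqrt{T+1}\,K^{-1/4})$, which tends to zero. Lemma 3 applies, and $r^T\ge(\lambda/L)^{1/a}/r$.

If $\gamma=1$, take $\lambda=L$ and $T+1=\lfloor Ke^{-4L}(10\cdot4^sJ)^{-2}\rfloor$. Each term contributes at most $\frac1{10}$, and $r^T$ is exponential in $K$. ∎

### 3.2 Second Bound: Making Any Algorithm $\gamma$-Conservative

The exponent $1+1/a$ can be attained by a construction that does not depend on trees.

**Proposition 3** *Fix $\tau$, a finite $J$ and $\gamma>1$. Let $\mathcal A$ be a classification algorithm on any input space. Let $D\in[1,\infty]$ be such that, for every $P$, there is a number $R^*(P)$ with*
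$$E\big[(R_N-R^*(P))^2\big]\le v(N):=\min(1,D/N)\qquad\text{for all }N\ge1. \tag{9}$$
*Then there is a $\gamma$-conservative algorithm of the following form. Given $m$ examples, it runs $\mathcal A$ on a random subset of data-independent random size*
$$N\ge c\,\max\big(mD^{-1/a},\ m^{a/(1+a)}\big),$$
*and it negates the resulting classifier with probability at most $1/m$. Both $c>0$ and the threshold $n_0$ in (1) depend only on $\tau$, $J$ and $\gamma$.*

**Proof** See Appendix A.1.

The algorithm is as follows. Let $\Lambda$ be a large integer, depending only on $\tau$, $J$ and $\gamma$. If $m<\Lambda$, simply run $\mathcal A$. Otherwise, define weights on the powers of two by $c_m(1)=1$,
$$c_m(N)=\min\Big\{\Lambda^{-2},\ \frac{(m/N+\Lambda)^a}{\Lambda^{4+a}\min(N,D)}\Big\}\qquad(2\le N\le m/\Lambda),$$
and $c_m(N)=0$ for $N>m/\Lambda$. Allocate probability from the largest size downwards:
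$$p_m(N)=\min\Big\{c_m(N),\ \Big(1-\sum_{N'>N}c_m(N')\Big)_+\Big\}. \tag{10}$$

- With probability $\beta_m=\Lambda^{-2}/\min(m,D)$, set $N=m$. Otherwise draw $N$ from $p_m$.
- Run $\mathcal A$ on $N$ training examples chosen uniformly without replacement.
- With probability $1/m$, negate the classifier.

The probability of each size already in use grows by less than a factor $\gamma$ between $n_1'$ and $n_1$. The occasional negation keeps the half-sample variance of order at least $1/n$, even on noiseless problems.

Two cases are worth stating.

- **Trees.** Let $\mathcal A$ minimize the training error over trees of depth at most $s$. Then (9) holds with $D=O(\ln K)$. The negation of a tree is a tree, so we obtain a $\gamma$-conservative tree algorithm with
$$m\,\mathcal E(m)^2=O\big((\ln K)^{1+1/a}\big)\qquad\text{for all }m.$$
  This matches Proposition 2 up to a constant factor.
- **Universal consistency.** With $D=\infty$, condition (9) always holds. So for every $\gamma>1$, any universally consistent algorithm can be made $\gamma$-conservative while remaining universally consistent. For $J=1$ and inputs in $[0,1]$, Proposition 1 shows that this is impossible with $\gamma=1$.

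Table 1 illustrates the result for trees.

| Bound on the political ratio | Order of $\varepsilon^2\times$ (examples needed) |
|---|---|
| none | at most $\ln K$ |
| $9/4$ | $(\ln K)^2$ |
| $3/2$ | $(\ln K)^3$ |
| $1$ | at least $e^{cK}$ |

Table 1: The cost of (1) for trees of fixed depth when $\tau=\frac1{10}$, so that $r=\frac94$. Here $J$ is fixed, $K$ is large and $\varepsilon\to0$.

## 4 Inference about $\mu_{n_1}$ for a Training Error Minimizer

The political ratio involves only the mean of $\hat\sigma^2$. The same distributions also affect the size of the test. We show this for minimization of the training error, one of the cases offered in support of Conjecture 1. Recall that the conservative Z rejects $H_0:\mu_{n_1}=\mu_0$ when $|\hat\mu_J-\mu_0|>z_{1-\alpha/2}\,\hat\sigma$.

**Proposition 4** *Fix $\tau$, a finite $J$ and $\alpha\in(0,1)$. Consider an algorithm that minimizes the training error over trees of depth at most one. For all large $K$, and then all large $n$, there is a distribution for which the political ratio is at least $c\ln K$ and the test rejects the true hypothesis with probability at least $1-C/\ln K$. The constants $c,C>0$ depend only on $\tau$, $J$ and $\alpha$, and not on the number of half samples used.*

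**Proof** Use $P_{1,\Delta}$ with $\Delta=x/(2\sqrt{n_1})$. Let $\xi$ be standard normal, and let $M_K$ be the largest absolute value of $K$ further independent standard normals. Choose $x$ so that
$$\mathrm{Prob}(x+\xi>M_K)=q:=\frac{2\lfloor J/2\rfloor+1}{2J}\in\big[\tfrac12,\tfrac34\big].$$
By fact (c), $x=\sqrt{2\ln K}+O(1)$.

The algorithm selects, with its sign, the largest in absolute value of $\sum_iY_i$ and the $K$ sums $\sum_iY_iX_i^{(k)}$. Let $n\to\infty$ with $K$ fixed. The central limit theorem and fact (c) give the following, for an absolute constant $b>0$.

- At size $n_1$, the probability of outputting $X^{(1)}$ tends to $q$. The probability of outputting $-X^{(1)}$ has limit at most $K^{-b}$.
- At size $n_1'$, the probability of outputting either of them tends to $\mathrm{Prob}(|x/\sqrt r+\xi|>M_K)$. This is at most $K^{-b}$ because $r>2$.

All other outputs have error $\frac12$. By (3), $E[\hat\sigma^2]=V(n_1',n_2)=O(1/n)$, whereas $V(n_1,n_2)\ge\Delta^2/(6J)$. This proves the first claim.

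Let $\bar R$ be the mean error probability of the $J$ fitted classifiers. It lies in $\frac12+\frac\Delta J\mathbb Z$. Since $Jq$ is a half-integer, $\mu_{n_1}$ is at distance at least $\Delta/(3J)$ from this set. So the test can accept only if $|\hat\mu_J-\bar R|$ or $z_{1-\alpha/2}\hat\sigma$ is at least $\Delta/(6J)$. Both have second moment $O(1/n)$. By Markov's inequality, the probability of acceptance is $O(1/x^2)$. ∎

## 5 Conclusion

The mean error of a consistent classifier can be made monotone in the training size on all distributions, but the variance of its cross-validation estimate cannot. The inequality behind the conservative Z can be restored up to any factor $\gamma>1$. For trees of fixed depth, doing so changes the dependence of the sample size on the number of features from $\ln K$ to $(\ln K)^{1+\ln r/\ln\gamma}$, and this exponent is optimal.

These are worst-case results with unoptimized constants. They do not conflict with good behavior of the test on particular problems. Proposition 3 controls the political ratio and makes no claim about the size of the test. Proposition 2 does not cover trees of unbounded depth or large ensembles. We also leave open whether a consistent $1$-conservative algorithm exists when $J\ge2$. If such a tree algorithm exists, it needs a number of examples exponential in $K$.

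## References

Bengio, Y., & Grandvalet, Y. (2004). No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, *5*, 1089–1105.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., & Stemmer, U. (2022). Monotone learning. In *Conference on Learning Theory*.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Fuchs, M., Hornung, R., De Bin, R., & Boulesteix, A.-L. (2013). A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, *19*, 293–325.

Impagliazzo, R., Lei, R., Pitassi, T., & Sorrell, J. (2022). Reproducibility in learning. In *ACM Symposium on Theory of Computing*.

Loog, M., Viering, T., & Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. In *Advances in Neural Information Processing Systems*.

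Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Nachum, I., Urbanke, R., & Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Nadeau, C., & Bengio, Y. (2003). Inference for the generalization error. *Machine Learning*, *52*, 239–281. Numbering follows the manuscript of April 5, 2001.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, *23*.

## Appendix

### A.0 Standard facts

(a) A U-statistic $U_n$ of fixed order with a bounded kernel has $Var[U_n]\to0$. If the observations are Bernoulli($p$) and $E[U_n]=\theta(p)$, then $n\,Var[U_n]\to p(1-p)\theta'(p)^2$ (Hoeffding, 1948). The quantity $\sigma_2$ is the variance of such a statistic, of order $m+1$ and with mean $\mu_m$.

(b) A minimizer of the training error over a finite class $H$, with $|H|\ge2$, satisfies $E[(R_N-R^*)^2]\le C\ln|H|/N$, where $R^*$ is the least error in $H$. This follows from Hoeffding's inequality and a union bound. Trees of depth at most $s$ define at most $(2K)^{2^s}$ classifiers.

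(c) Let $M_K$ be the largest absolute value of $K$ independent standard normals. Then $M_K-\sqrt{2\ln K}\to0$ in probability, and $\mathrm{Prob}(M_K\le0.9\sqrt{2\ln K})\le1/K$ for large $K$.

### A.1 Proof of Proposition 3

Constants in $O(\cdot)$ depend only on $\tau$, $J$ and $\gamma$. In particular, they do not depend on $\Lambda$, $D$, $\mathcal A$ or $P$. We take $\Lambda\ge24$, and $R_N$ always refers to $\mathcal A$.

**The subsample size.** Put $N_*=\Lambda^{-(2+a)/a}\max(mD^{-1/a},m^{a/(1+a)})$. Every power of two in $[2,N_*]$ has $c_m(N)=\Lambda^{-2}$. Any $\Lambda^2$ such sizes exhaust the probability in (10). Hence $N\ge2^{-\Lambda^2-1}N_*$ always, as claimed.

It remains to prove (1). Write $m=n_1$ and $m'=n_1'$, and use primes for quantities at size $m'$. Take $n_0$ large enough that $m'\ge\Lambda$, $n_2\ge2$, and both are of order $n$. Let $\pi$ be the law of $N$, that is, mass $\beta$ at $m$ plus $(1-\beta)p$. Call a power of two *old* if $N\le m'/\Lambda$, and *new* if $m'/\Lambda<N\le m/\Lambda$.

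**The weights.** We show that, for a constant $\kappa>0$ and all large $\Lambda$,
$$p(N)\le(\gamma-\kappa\Lambda N/n)\,p'(N)\qquad\text{for old }N, \tag{11}$$
$$\beta+\sum_{\text{new}}p(N)\le\sqrt\gamma\,\beta', \tag{12}$$
$$\sum_N|\pi(N)-\pi'(N)|=O(\Lambda^{-2}). \tag{13}$$

The weights $c_m(N)$ are non-decreasing in $m$, so the second entry in (10) is non-increasing. For old $N$ this gives
$$p(N)\le\frac{c_m(N)}{c_{m'}(N)}\,p'(N)\le\rho^ap'(N),\qquad\rho=\frac{m+\Lambda N}{m'+\Lambda N}\ge1. \tag{14}$$
We have $rm'-m\ge-1-r/2$ and $m'+\Lambda N\le n$. Since $r>2$, it follows that $r-\rho\ge\Lambda N/(2n)$. The derivative of $y^a$ is bounded away from zero on $[1,r]$, and $r^a=\gamma$. This proves (11).

There are $O(1)$ new sizes. Each has $m/N=O(\Lambda)$ and $\min(N,D)\ge\min(m',D)/\Lambda$. Their total weight is therefore $O(\beta'/\Lambda)$. As $\beta\le\beta'$, this proves (12).

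By (14), an old size can gain probability under $p$ only if $c_{m'}(N)<\Lambda^{-2}$, and then it gains at most $(\gamma-1)c_{m'}(N)$. Such weights shrink by a factor $(2/3)^a$ or better each time $N$ doubles, so their sum is $O(\Lambda^{-2})$. Together with (12) and $\beta'\le\Lambda^{-2}$, this proves (13).

**The variability due to training.** Let $\bar\mu$ and $u$ be the mean and variance of the error probability before negation. Define
$$b_N=E[(R_N-\bar\mu')^2],\qquad Q=\sum_{\text{old}}p'(N)\frac Nn\,b_N .$$
Then
$$u\le\sum_N\pi(N)b_N,\qquad u'=\beta'b_{m'}+(1-\beta')\sum_{\text{old}}p'(N)b_N .$$

Suppose $N$ is new or equal to $m$. Then $v(N)\le\Lambda v(m')$. By (9), $\sqrt{b_N}$ and $\sqrt{b_{m'}}$ are both within $\sqrt{\Lambda v(m')}$ of $|R^*-\bar\mu'|$. Hence $b_N\le\sqrt\gamma\,b_{m'}+O(\Lambda v(m'))$. Note that $\beta'v(m')=\Lambda^{-2}/m'$. So by (12), these sizes contribute at most $\gamma\beta'b_{m'}+O(1/(\Lambda n))$ to the bound on $u$.

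For the old sizes we use (11), together with $b_N\le1$ and $0\le\beta'-\beta\le\Lambda^{-2}/m'$. Adding the two contributions gives
$$u\le\gamma u'-\tfrac12\kappa\Lambda Q+O\Big(\frac1{\Lambda n}\Big). \tag{15}$$

**The term $\sigma_1$.** Negation replaces the error $R$ by $1-R$. With $h=(\frac12-\bar\mu)^2\in[0,\frac14]$, equation (2) becomes
$$\sigma_1=\Big(1-\frac1{n_2}\Big)u+F,\qquad F=\frac4m\Big(1-\frac1m\Big)h+\frac{1/4-h}{n_2}.$$
In $F'$, the coefficients of $h'$ and of $\frac14-h'$ are both at least $1/n$. The factor $\frac4m(1-\frac1m)$ decreases with $m$, and $|h-h'|=O(\Lambda^{-2})$ by (13). Therefore
$$F'\ge\frac1{4n},\qquad F\le F'+O\Big(\frac1{\Lambda n}\Big). \tag{16}$$

**The term $\sigma_2$.** Let $\ell_N(S;z)$ be the loss on $z$ of $\mathcal A$ trained on a set $S$ of size $N$, averaged over the seed. Let $g_N(z)=E_S[\ell_N(S;z)]$. Let $U_N$ be the average of $\ell_N$ over all choices, from the data, of $N$ training examples and one other example. Put $U=\sum_N\pi(N)U_N$ and $g=\sum_N\pi(N)g_N$. Then $\sigma_2=(1-\frac2m)^2Var[U]$, and
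$$U=\frac1n\sum_{i=1}^ng(Z_i)+e,\qquad e=\sum_N\pi(N)e_N,\qquad e_N=U_N-\frac1n\sum_{i=1}^ng_N(Z_i).$$

To bound $e_N$, fix a test set of size $n_2$ and $\lfloor m/N\rfloor$ disjoint training blocks of size $N$. Average $\ell_N(\text{block};Z_i)-g_N(Z_i)$ over the blocks and the test examples. Given the test set, the terms from different blocks are independent and centered. The term from one block has second moment at most the variance of a single test error, which is at most $Var[R_N]+1/(4n_2)$. Averaging over all permutations of the data produces $e_N$. By Jensen's inequality,
$$E[e_N^2]\le\frac{2N}m\Big(Var[R_N]+\frac1{4n_2}\Big).$$

For old sizes, use $Var[R_N]\le b_N$, $N/m\le1/\Lambda$ and (11). For the other sizes, use $Var[R_N]\le\Lambda v(m')$ and (12). This gives
$$E[e^2]\le\sum_N\pi(N)E[e_N^2]=O\Big(Q+\frac1{\Lambda n}\Big).$$
The same bound holds for $e'$, which is defined on $\lfloor n/2\rfloor$ examples.

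The inequalities $(x+y)^2\le\frac54x^2+5y^2$ and $(x+y)^2\ge\frac34x^2-3y^2$ now give
$$Var[U]\le\frac{5\,Var[g]}{4n}+5E[e^2],\qquad Var[U']\ge\frac{3\,Var[g']}{2n}-3E[e'^2].$$
By (13), $|Var[g]-Var[g']|=O(\Lambda^{-2})$. Also $(1-2/m')^2\ge\frac56$, because $m'\ge24$. Thus
$$\sigma_2\le\sigma_2'+O\Big(Q+\frac1{\Lambda n}\Big). \tag{17}$$

**End of the proof.** Insert (15), (16) and (17) into (2), and use $\sigma_2'\le\gamma\sigma_2'$. We obtain
$$V(m,n_2)-\gamma V(m',n_2)\le-\frac{\kappa\Lambda}{4J}\,Q-\frac{\gamma-1}{4Jn}+O\Big(Q+\frac1{\Lambda n}\Big).$$
The right side is negative once $\Lambda$ is large enough in terms of $\tau$, $J$ and $\gamma$. This proves (1). ∎
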